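# A correct shape constraint can slow penalized regression under misspecified total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bannick and Simon (2023) used higher-order kernels to bound the error of regression with a $k$th-order total variation penalty when the truth has only $\ell<k$ orders of smoothness. These kernels take negative values, so the argument does not cover fits that must also satisfy a correct shape constraint $f^{(q)}\ge0$. For Gaussian errors, an equally spaced design and every $0\le q\le\ell$, we find the exact order of the worst-case error of the constrained estimator. With the best tuning, the rate of Bannick and Simon remains valid and is sharp if $q\le\min(2,\ell-1)$, and it improves if $q=\ell$. If $3\le q<\ell$, the estimator is slower by a power of the sample size however it is tuned, and a single regression function exhibits the loss. A Sobolev penalty loses its minimax rate in the same range of $q$.

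## 1 Introduction

Consider observations
$$y_i=f^*(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$
with independent $N(0,\sigma^2)$ errors and $\sigma>0$. Write $\langle u,v\rangle_n=n^{-1}\sum_iu(x_i)v(x_i)$ and $\|u\|_n^2=\langle u,u\rangle_n$. Penalized regression estimates $f^*$ by
$$\tilde f_\lambda\in\arg\min_{f\in\mathcal F_k}\ \tfrac12\|y-f\|_n^2+\lambda J_k(f),\tag{1}$$
where $\mathcal F_k$ consists of the functions on $[0,1]$ with $J_k(f)<\infty$. We treat two penalties, indexed by $p$. For $p=1$, $J_k(f)$ is $P_k(f)$, the total variation of $f^{(k-1)}$. For $p=2$, it is the Sobolev seminorm $\|f^{(k)}\|_{L_2}$.

The penalty is misspecified when $f^*$ is only known to lie in $\mathcal F_\ell$ with $\ell<k$. Simon and Shojaie (2021) bounded the mean squared error (MSE) in this setting. For $p=1$, Bannick and Simon (2023) improved the bound to $n^{-2k(2\ell-1)/(4k\ell-1)}$ and conjectured that it is sharp. For Sobolev penalties it is known that excess order need not affect the rate (Natterer, 1984; Huang and Su, 2021). Miller and Hohage (2022) give related upper bounds in Banach spaces.

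Roughness penalties are often combined with knowledge of shape. Let $\mathcal M_q=\{f:f^{(q)}\ge0\}$, so that $q=0,1,2$ correspond to positivity, monotonicity and convexity, and $q=3$ to a convex derivative. The constrained estimator is
$$\hat f_\lambda\in\arg\min_{f\in\mathcal F_k\cap\mathcal M_q}\ \tfrac12\|y-f\|_n^2+\lambda J_k(f).\tag{2}$$
Under correctly specified smoothness, constrained smoothing splines attain the optimal rate (Mammen and Thomas-Agnan, 1999). One might expect the misspecified rates to carry over to (2) as well, since a correct constraint only removes wrong candidates.

We determine how far they carry over. Table 1 gives the answer, with matching upper and lower bounds for every entry. The exponents in the third row are strictly smaller than those in the first. In that row the negative kernel weights of Bannick and Simon are indispensable: no other proof and no tuning rule can recover their rate.

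**Table 1.** Exponent $r$ in the worst-case MSE $n^{-r}$ under the best tuning, for $\ell<k$ and $f^*$ in the class (3) below. The upper bounds in the first row are from the work cited above.

| Constraint imposed | Total variation ($p=1$) | Sobolev ($p=2$) |
|---|---|---|
| None | $\frac{2k(2\ell-1)}{4k\ell-1}$ | $\frac{2\ell}{2\ell+1}$ |
| $q\le2$, $q<\ell$ | $\frac{2k(2\ell-1)}{4k\ell-1}$ | $\frac{2\ell}{2\ell+1}$ |
| $3\le q<\ell$ | $\max\left\{\frac{2k(\ell-q+2)}{k(2\ell-2q+5)-q+2},\frac{2q}{2q+1}\right\}$ | $\max\left\{\frac{2k(2\ell-2q+5)}{4k(\ell-q+3)-2q+5},\frac{2q}{2q+1}\right\}$ |
| $q=\ell$ | $\frac{2\ell}{2\ell+1}$ | $\frac{2\ell}{2\ell+1}$ |

Al-Ghattas (2026) showed that tightening a correct convex constraint can increase least squares risk, using examples with fixed dimension and large noise. Here the reversal changes the convergence rate of a standard nonparametric estimator.

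## 2 Preliminaries

Fix $p\in\{1,2\}$ and integers $1\le\ell<k$ and $0\le q\le\ell$. Put $m=\ell-q$ and $d=k-\ell$. We measure worst-case error over
$$\mathcal G=\{f\in\mathcal F_\ell\cap\mathcal M_q:\ \|f\|_\infty+J_\ell(f)\le1\}.\tag{3}$$
Positive constants $c,C$ depend only on $k,\ell,q,p,\sigma$ and may change between appearances.

For $f\in\mathcal F_j$ we take $f^{(j-1)}$ to be right-continuous, and continuous at $1$. Then $f^{(j)}$ is a finite signed measure on $(0,1)$, and $|f^{(j)}|(I)\le|I|^{1-1/p}J_j(f)$ for every interval $I$. Minimizers in (1) and (2) exist for $n\ge k$ by the usual compactness argument, and our statements hold for any choice of minimizer.

The strategy of Simon and Shojaie is to compare the estimator with a smooth approximation to $f^*$. Bannick and Simon construct one by convolving $f^*$ with a higher-order kernel of bandwidth $\delta$. For $p=1$ it has squared error $O(\delta^{2\ell-1})$ and penalty $O(\delta^{-d})$. To be useful for (2), the approximation must also lie in $\mathcal M_q$.

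The following heuristic explains why $q=3$ is the threshold. Suppose $f^{*(q)}$ has an isolated narrow peak of mass $\mu$ at $z$. Spreading the peak over a window of width $\delta$ with nonnegative weights can preserve its mass and center, but it adds about $\mu\delta^2$ to its second moment. After one or two integrations, the change is invisible outside the window. After $q\ge3$ integrations, it leaves a multiple of $\mu\delta^2(x-z)_+^{q-3}$, so a local error becomes a global one.

This obstruction is known in shape-preserving approximation, surveyed by Kopotun et al. (2011). In particular, Konovalov and Leviatan (2003) found the order $N^{-(\ell-q+3-1/p)}$ for shape-preserving approximation from $N$-dimensional spaces when $3\le q\le\ell$. Lemmas 1 and 2 below produce the same exponent. They concern the empirical norm and a bound on the penalty instead of the dimension, and we prove them directly.

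## 3 Sharp convergence rates under shape constraints

Define
$$a=2\ell+1-2/p-(2q-5)_+\ \ge1 .$$
The last term is the cost of the constraint. The first lemma supplies approximations that respect the shape.

**Lemma 1 (Upper Bound on Approximation Error).** *For $f\in\mathcal G$ and $0<\delta\le1$, there is $g\in\mathcal F_k\cap\mathcal M_q$ with*
$$\|g-f\|_n^2\le C(\delta^a+1/n),\qquad J_k(g)\le C\delta^{-d},$$
*and with $P_q(g)\le C$ if $q\ge1$.*

The second lemma shows that no function satisfying the constraint can smooth an isolated peak more cheaply. Let $Df=n^q\Delta^qf$, where $\Delta f(x)=f(x+1/n)-f(x)$.

**Lemma 2 (Lower Bound on Approximation Error).** *There is a constant $A\ge2k$ with the following property. Let $A/n\le\delta\le L/A$ and $[z-2L,z+2L]\subset[0,1]$. Let $f\in\mathcal G$, and suppose that on this interval $f^{(q)}$ vanishes outside $[z-\delta,z+\delta]$. Put $\mu=n^{-1}\sum_{|x_i-z|\le2\delta}Df(x_i)$. Then every $g\in\mathcal F_k\cap\mathcal M_q$ satisfies*
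$$\mu\delta^2\le C\left\{L^{5/2-q}\|g-f\|_n+\delta^{k-q+3-1/p}J_k(g)\right\}.$$

This inequality is strongest for the smallest $L$ when $q\le2$, and for the largest $L$ when $q\ge3$.

Approximation alone does not determine the rate, because the constraint also limits how much noise is fitted. The two effects are described by
$$B(\lambda)=\lambda^{a/(a+d)},\qquad V(\lambda)=\min\left\{(n^k\lambda)^{-2/(2k-1)},\ n^{-2q/(2q+1)}\right\}.$$
The first is increasing and the second is nonincreasing. Both equal $n^{-r}$ at $\lambda_*=n^{-r(a+d)/a}$, where
$$r=\max\left\{\frac{2ka}{(2k+1)a+2d},\ \frac{2q}{2q+1}\right\}<1.\tag{4}$$

**Theorem 1 (Sharp Convergence Rates).** *There are events $\mathcal E_n$, depending only on the errors, whose complements have probability decaying faster than any power of $n$, such that the following hold for all large $n$.*

*(a) On $\mathcal E_n$, $\|\hat f_\lambda-f^*\|_n^2\le C\{B(\lambda)+V(\lambda)\}$ for all $f^*\in\mathcal G$ and $\lambda\in(0,1]$. In particular, the MSE at $\lambda_*$ is at most $Cn^{-r}$.*

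*(b) For each $n$ and $\lambda\in(0,1]$, there is a nonrandom $f^*\in\mathcal G$ with $\|\hat f_\lambda-f^*\|_n^2\ge c\{B(\lambda)+V(\lambda)\}$ on $\mathcal E_n$.*

*(c) For each $n$, there is a nonrandom $f^*\in\mathcal G$ with $\inf_{\lambda>0}\|\hat f_\lambda-f^*\|_n^2\ge cn^{-r}$ on $\mathcal E_n$.*

Part (c) covers every tuning rule, even one that sees $f^*$. The bounds also hold in expectation, since comparison with the zero function gives $\|\hat f_\lambda-f^*\|_n\le1+2\|\epsilon\|_n$. The same proof supplies the unconstrained benchmark, including the worst-case sharpness conjectured by Bannick and Simon.

**Proposition 1 (No Constraint).** *Theorem 1 holds for $\tilde f_\lambda$, over the same class $\mathcal G$, if $q$ is replaced by $0$ in the formulas for $a$, $V$ and $r$.*

Call the resulting exponent $r_0$. It is the first row of Table 1, and $(2\ell-1)/(2\ell)<r_0\le2\ell/(2\ell+1)$. The first entry of (4) is strictly increasing in $a$, and the second is below $(2\ell-1)/(2\ell)$ when $q<\ell$. This gives the other rows and shows that
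$$r<r_0\quad\text{if and only if}\quad3\le q<\ell .$$
The loss does not require $f^*$ to change with $n$.

**Theorem 2 (A Fixed Regression Function).** *Let $3\le q<\ell$. There is one function $f^*\in\mathcal G$ such that, for all large $n$,*
$$\inf_{\lambda>0}\|\hat f_\lambda-f^*\|_n^2\ge n^{-r}(\log n)^{-C}\quad\text{on }\mathcal E_n.$$

For this function, the best constrained fit is worse by a power of $n$ than the unconstrained fit with deterministic tuning.

At low orders the exponents are close. For total variation with $(q,\ell,k)=(3,4,5)$, they are $r=15/17$ and $r_0=70/79$. The loss is easier to read by writing an exponent as $2s/(2s+1)$, where $s$ is an effective number of derivatives. For total variation with $3\le q<\ell$ and $k\to\infty$, the constraint lowers $s$ from $\ell-1/2$ to $\max(\ell-q+2,q)$. It can therefore cost almost half of the smoothness.

Lower orders are affected if the tuning is left unchanged. Take $p=1$, $(q,\ell,k)=(3,3,4)$ and $f^*(x)=(x-1/2)_+^2/4$. With the choice $\lambda\asymp n^{-48/47}$ of Bannick and Simon, the unconstrained MSE is $O_p(n^{-200/235})$, while the constrained MSE has exact order $n^{-192/235}$ (Appendix C.3).

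For $p=2$, Theorems 1(c) and 2 also apply to the usual constrained smoothing spline, whose penalty is $\lambda'J_k(f)^2$. Indeed, first-order optimality shows that its solution $f$ solves (2) with $\lambda=2\lambda'J_k(f)$, or with every $\lambda>0$ if $J_k(f)=0$.

The loss comes from imposing the constraint and the penalty together, and it can be avoided. Projecting the fitted values of $\tilde f_\lambda$ onto the closed convex cone generated by $\mathcal M_q$ cannot increase their distance from $f^*$. This two-step estimator has the required shape and keeps the rate $n^{-r_0}$.

# Appendix

Appendix A constructs the event $\mathcal E_n$, after which all arguments are deterministic. Appendix B proves Lemmas 1 and 2, and Appendix C derives the rates.

## A Bounds on the Noise

We start with a device for passing from averages to pointwise values.

**Lemma A.1.** *Let $I\subset[0,1]$ be a closed interval with $n|I|\ge2k$, and let $v\ge0$. Then $I$ contains $k$ design points, at least $|I|/(2k)$ apart, at each of which*
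$$v\le\frac{4k}{n|I|}\sum_{x_i\in I}v(x_i).$$

*Proof.* Split $I$ into $2k$ equal pieces, open on the left. Each contains at least $n|I|/(4k)$ design points. In every second piece, choose the design point minimizing $v$. ∎

The next lemma bounds how well a function can correlate with the noise. Part (i) is a form of the standard bound underlying Mammen and van de Geer (1997). Part (ii) uses the constraint in place of the penalty, and part (iii) gives a bound in the opposite direction.

**Lemma A.2.** *Let $N_0=n^{(1-r)/2}$. There is an event $\mathcal E_n$, with probability as in Theorem 1, on which $\|\epsilon\|_n\le2\sigma$ and the following hold for all real $N\ge N_0$.*

*(i) For all $u\in\mathcal F_k$,*
$$\langle\epsilon,u\rangle_n\le Cn^{-1/2}\{N^{1/2}\|u\|_n+N^{1/2-k}P_k(u)\}.$$

*(ii) If $q\ge1$, then for all $u=g-g_0$ with $g,g_0\in\mathcal F_k\cap\mathcal M_q$,*
$$\langle\epsilon,u\rangle_n\le Cn^{-1/2}\{N^{1/2}\|u\|_n+N^{1/2-q}P_q(g_0)\}.$$

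*(iii) If $N\le n/16$, there is a smooth $w_N$ supported in $[3/4,1]$ with $|w_N|\le1$, $|w_N^{(j)}|\le CN^j$ for $j\le k$, and $\langle\epsilon,w_N\rangle_n\ge c(N/n)^{1/2}$.*

*Proof.* The bound on $\|\epsilon\|_n$ fails with exponentially small probability.

Take $j=k$ for (i) and $j=q$ for (ii). The cells of level $t$ are the $2^t$ dyadic subintervals of $(0,1]$, open on the left. Let $\mathcal S_t\subset\mathbb R^n$ consist of the vectors that agree on each such cell with a polynomial of degree less than $j$, and let $\Pi_t$ be the orthogonal projection onto it. These spaces increase, and $\mathcal S_t=\mathbb R^n$ once $2^t\ge n$. The orthogonal complement of $\mathcal S_t$ in $\mathcal S_{t+1}$ splits into subspaces of dimension at most $2j$, one supported on each cell $I$ of level $t$. Let $Q_I$ be the corresponding projections, and define
$$W_s^2=n\|\Pi_s\epsilon\|_n^2+\sum_{t\ge s}\ \sum_{I\text{ of level }t}\left\{\sqrt n\|Q_I\epsilon\|_n-(1+t-s)\right\}_+^2 .$$

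By Gaussian tails, each term of level $t$ has expectation at most $C4^{s-t}$, so $EW_s^2\le C2^s$. Also, $W_s$ is a 1-Lipschitz function of $\epsilon$ in the Euclidean norm. Gaussian concentration gives $W_s\le C2^{s/2}$ with probability at least $1-\exp(-2^s)$. We include this bound in $\mathcal E_n$ for every $s$ with $2^s\ge N_0$.

Choose $s$ with $N\le2^s<2N$. By the Cauchy–Schwarz inequality,
$$\sqrt n\langle\epsilon,u\rangle_n\le W_s\|u\|_n+\sum_{t\ge s,\ 2^t<n}(1+t-s)\sum_{I\text{ of level }t}\|Q_Iu\|_n.\tag{5}$$
A cell in this sum has at most $2n2^{-t}$ design points, and $Q_I$ annihilates polynomials of degree less than $j$. Taylor's formula therefore gives
$$\|Q_Iu\|_n\le C2^{-t(j-1/2)}|u^{(j)}|(I).\tag{6}$$
Substitution in (5) proves (i).

For (ii), fix a level $t$ in (5) and put $b=2k2^{-t}$, so that $nb\ge2k$. At most $C$ cells are not contained in $[b,1-b]$, and each of them has $\|Q_Iu\|_n\le\|u\|_n$. If $b<1/2$, apply Lemma A.1 to $u^2$. It gives sets $Z\subset[0,b]$ and $Z'\subset[1-b,1]$ of $q$ separated points at which $|u|\le Cb^{-1/2}\|u\|_n$. The divided differences $u[Z]$ and $u[Z']$ are then at most $Cb^{1/2-q}\|u\|_n$ in absolute value.

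Since $g^{(q-1)}$ is nondecreasing, the mean value theorem for divided differences yields
$$|g^{(q)}|([b,1-b])\le(q-1)!\,(g[Z']-g[Z])\le P_q(g_0)+Cb^{1/2-q}\|u\|_n .$$
Together with (6), this bounds the inner sum in (5) by $C\{2^{-t(q-1/2)}P_q(g_0)+\|u\|_n\}$. Summing over $t$ proves (ii), because $(\log n)^2\le CN^{1/2}$.

For (iii), it suffices to treat integers $N\in[N_0/2,n/16]$. Split $[3/4,1]$ into $N$ equal intervals. On the $i$th, place a rescaled copy $\omega_i$ of a fixed smooth bump that takes values in $[0,1]$ and equals $1$ on the middle half. The variables $\langle\epsilon,\omega_i\rangle_n$ are independent centered normals with variance at least $\sigma^2/(16nN)$. By Hoeffding's inequality, with probability at least $1-e^{-N/8}$, at least a quarter of them exceed half their standard deviation in absolute value. Take $w_N=\sum_i\operatorname{sign}(\langle\epsilon,\omega_i\rangle_n)\,\omega_i$ and use a union bound over $N$. ∎

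## B Shape-Preserving Approximation

Write $\mathcal I$ for integration from $-\infty$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

### B.1 Proof of Lemma 1

We cut $\phi=f^{(q)}$ into pieces and replace each by a smooth nonnegative function. As in DeVore (1977), large and small pieces are treated separately. A large piece leaves room to correct its moments directly. Small pieces are convolved with a positive kernel, and for $q\ge3$ we first move them closer together to offset the added variance.

**Decomposition.** Changing $\delta$ by a factor of at most two, assume that $1/\delta$ is an integer. Let $\rho$ be smooth, positive on $(-1,1)$ and zero elsewhere, with $\sum_{j\in\mathbb Z}\rho(\cdot-j)=1$. For $j=0,\dots,1/\delta$, put
$$I_j=[(j-1)\delta,(j+1)\delta]\cap[0,1],\qquad\rho_j(x)=\rho(x/\delta-j)1_{[0,1]}(x),\qquad\nu_j=\rho_j\phi .$$
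We regard $\nu_j$ as a nonnegative measure on $\mathbb R$, identified with its density when $m\ge1$. Let $\eta_j=2(2\delta)^{m-1}|f^{(\ell)}|(I_j)$. The intervals have bounded overlap, so Hölder's inequality gives
$$\Big(\sum_j\eta_j^p\Big)^{1/p}\le C\delta^{m-1/p}.\tag{7}$$

If $m\ge1$, adding $\eta_j/2$ to a Taylor polynomial of $\phi$ gives a polynomial $\pi_j$ of degree less than $m$ with
$$0\le\phi\le\pi_j\le\phi+\eta_j\quad\text{on }I_j.$$
Call $j$ *large* if $\sup_{I_j}\pi_j>\Gamma\eta_j$, for a constant $\Gamma$ chosen next, and *small* otherwise. If $m=0$, set $\pi_j=0$ and call every index small.

**Large pieces.** Put $\psi_j=\rho_j\pi_j(1+\tau_j)$, where the quadratic $\tau_j$ is chosen so that $\psi_j$ and $\nu_j$ have equal moments of orders $0,1,2$. In the variable $t=x/\delta-j$, this is a linear system whose right side is $O(\eta_j)$. Its matrix is the Gram matrix of $1,t,t^2$ under the weight $\rho\pi_j$ on $[-1,1]$, $[0,1]$ or $[-1,0]$.

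The nonnegative polynomials of bounded degree with supremum one on such an interval form a compact set. Hence the smallest eigenvalue of the matrix is at least $c\sup_{I_j}\pi_j$, and
$$\sup_{I_j}|\tau_j|\le C\eta_j/\sup_{I_j}\pi_j.$$
Choose $\Gamma$ to make this at most one. Then $\psi_j\ge0$, and both $|\pi_j\tau_j|$ and $|\psi_j-\nu_j|$ are at most $C\eta_j$ on $I_j$.

**Small pieces.** A small $\nu_j$ has mass at most $C\delta\eta_j$, and density at most $\Gamma\eta_j$ if $m\ge1$. By (7), all these masses are at most $M=C\delta^{m+1-1/p}$. Let $H_\delta$ be a fixed smooth symmetric probability density rescaled to $[-\delta,\delta]$, and let $U$ have this density. We set $\psi_j=\nu_j'\star H_\delta$, where $\nu_j'=\nu_j$ if $q\le2$.

For $q\ge3$, group the small indices from left to right, closing a block as soon as its mass reaches $14M$. Every block has mass at most $15M$, and only the last can be unfinished. In an unfinished block, keep $\nu_j'=\nu_j$.

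For each block of positive mass, let $X$ be independent of $U$, with law proportional to the sum of the block's measures. An interval of length $4\delta$ meets at most seven of the $I_j$. In a finished block, therefore, $\Pr(|X-EX|\le2\delta)\le1/2$, and $\operatorname{var}X\ge2\delta^2\ge2\operatorname{var}U$. Put
$$\theta=(1-\operatorname{var}U/\operatorname{var}X)^{1/2}\in[1/2,1],$$
and let $\nu_j'$ be the image of $\nu_j$ under $x\mapsto EX+\theta(x-EX)$.

If a block has first and last indices $j_1$ and $j_2$, its functions $\psi_j$ are supported in its *span* $[(j_1-2)\delta,(j_2+2)\delta]$. The spans have bounded overlap. Within a block, the $\psi_j$ are supported in intervals of length $4\delta$ whose centers are at least $\delta/2$ apart. Thus all their supports have bounded overlap.

**Shape and penalty.** Put $e=\sum_j(\psi_j-\nu_j)$ and $g=f+\mathcal I^qe$ on $[0,1]$. Then $g^{(q)}=\sum_j\psi_j\ge0$. Masses have been preserved, so for $q\ge1$ we have $P_q(g)\le P_q(f)\le C$. The last bound follows from (3) and Taylor's formula.

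To bound the penalty, write
$$g^{(q)}=\sum_j\rho_j\pi_j+\sum_{j\text{ large}}\rho_j\pi_j\tau_j-\sum_{j\text{ small}}\rho_j\pi_j+\sum_{j\text{ small}}\psi_j .$$
In each of the last three sums, the $j$th term has $(k-q)$th derivative at most $C\eta_j\delta^{q-k}$ in absolute value. This follows from Markov's inequality for polynomials, or from differentiating $H_\delta$.

On $[j\delta,(j+1)\delta]$, the first sum equals $\pi_j+\rho_{j+1}(\pi_{j+1}-\pi_j)$, where $|\pi_{j+1}-\pi_j|\le\eta_j+\eta_{j+1}$. Since $\pi_j^{(k-q)}=0$, its $(k-q)$th derivative is bounded there by $C(\eta_j+\eta_{j+1})\delta^{q-k}$. Bounded overlap and (7) now give
$$J_k(g)\le C\delta^{q-k+1/p}\delta^{m-1/p}=C\delta^{-d}.$$

**Error for $q\le2$.** Each $\psi_j-\nu_j$ is supported within $2\delta$ of $j\delta$ and has vanishing moments of orders $0$ and $1$. So $\mathcal I^q(\psi_j-\nu_j)$ is supported in the same window, where it is bounded by $C\eta_j\delta^q$. Since $p\le2$, (7) yields
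$$\|g-f\|_n^2\le C(\delta+1/n)\delta^{2q}\sum_j\eta_j^2\le C(\delta+1/n)\delta^{2\ell-2/p}\le C(\delta^a+1/n).$$

**Error for $q\ge3$.** For a large index, $\mathcal I^3(\psi_j-\nu_j)$ is supported in $I_j$ and bounded by $C\eta_j\delta^3\le CM\delta^2$.

For a block, let $X'=EX+\theta(X-EX)$, with $\theta=1$ if the block is unfinished. The block's contribution to $\mathcal I^2e$ is its mass times $G_1-G_2$, where
$$G_1(x)=E(x-X'-U)_+-E(x-X')_+,\qquad G_2(x)=E(x-X)_+-E(x-X')_+ .$$
Both functions are nonnegative by Jensen's inequality, and both vanish outside the span. Their integrals are $\operatorname{var}U/2$ and $(1-\theta^2)\operatorname{var}X/2$, which are at most $\delta^2/2$ and are equal for a finished block.

Hence each block contributes at most $CM\delta^2$ to $|\mathcal I^3e|$, and a finished block contributes nothing outside its span. It follows that $\sup|\mathcal I^3e|\le CM\delta^2=C\delta^{a/2}$. Since $e$ is supported in $[-2,3]$, the remaining $q-3$ integrations cost only a constant on $[0,1]$. ∎

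### B.2 Proof of Lemma 2

We construct a linear functional that is large at $f$ and cannot be large at a smooth member of $\mathcal M_q$. Let $K\ge3$ be a constant chosen below, and set $A=\max(2k,4K)$. Define
$$T(x)=\chi\Big(\frac{x-z}{L}\Big)\{5\delta^2-(x-z)^2\},\qquad\Lambda(u)=\frac1n\sum_{|x_i-z|\le L}T(x_i)Du(x_i).$$

The value $Du(x)$ is an average of $u^{(q)}$ over $[x,x+q/n]$ with translation-invariant nonnegative weights, and $q/n\le\delta$. Thus $Df,Dg\ge0$, and $Df(x_i)=0$ when $2\delta<|x_i-z|\le L$. Since $T\ge\delta^2$ within $2\delta$ of $z$,
$$\Lambda(f)\ge\mu\delta^2.\tag{8}$$

Next, sum by parts $q$ times. We have $|T^{(q)}|\le CL^{2-q}$, and only $CnL$ design points are involved. The Cauchy–Schwarz inequality gives
$$|\Lambda(f-g)|\le CL^{5/2-q}\|f-g\|_n.\tag{9}$$

It remains to bound $\Lambda(g)$. Put
$$W=[z-2K\delta,z+2K\delta],\qquad I=[z+K\delta,z+2K\delta],\qquad S=\frac1n\sum_{x_i\in I}Dg(x_i).$$
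We have $T\le5\delta^2$ everywhere, $T\le0$ when $|x-z|\ge3\delta$, and $T\le-\delta^2$ on $I$. At most $7n\delta$ design points lie within $3\delta$ of $z$. Because $Dg\ge0$,
$$\Lambda(g)\le35\delta^3\sup_WDg-\delta^2S .$$

Apply Taylor's formula to $g^{(q)}$ on $W$ enlarged by $\delta$, and then average. This shows that, on $W$, $Dg$ is within $\zeta=C_K\delta^{k-q-1/p}J_k(g)$ of a polynomial of degree less than $k$. Lemma A.1 gives $k$ separated points of $I$ at which $0\le Dg\le4kS/(K\delta)$. Lagrange interpolation of the polynomial at these points gives
$$\sup_WDg\le C_1\{S/(K\delta)+\zeta\},$$
where $C_1$ depends only on $k$, since $|W|=4|I|$.

With $K=\max(3,35C_1)$, the terms involving $S$ have nonpositive sum. Hence $\Lambda(g)\le C\delta^{k-q+3-1/p}J_k(g)$. Combining this with (8) and (9) proves the lemma. ∎

## C Convergence Rates

We work on $\mathcal E_n$ with $n$ large. For $\lambda\in(0,1]$, write $B=B(\lambda)$, $V=V(\lambda)$, $R=B+V$ and $\delta_\lambda=\lambda^{1/(a+d)}$. Then
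$$B=\delta_\lambda^a=\lambda\delta_\lambda^{-d},\qquad R\ge\max(B,V)\ge n^{-r}.$$

### C.1 Comparing Objective Values

Given $f^*\in\mathcal G$, let $g_0\in\mathcal F_k\cap\mathcal M_q$ be any function with
$$\|g_0-f^*\|_n^2+\lambda J_k(g_0)\le C(B+1/n),\qquad P_q(g_0)\le C\ \text{ if }q\ge1.\tag{10}$$
Lemma 1 with $\delta=\delta_\lambda$ supplies one. We claim that, for each fixed $\kappa\in(0,1]$,
$$\langle\epsilon,\hat f_\lambda-g_0\rangle_n\le C_\kappa R^{1/2}\|\hat f_\lambda-g_0\|_n+\kappa\{\lambda J_k(\hat f_\lambda)+R\}.\tag{11}$$
To see this, use Lemma A.2 with $N=\Theta nR$, where $\Theta\ge1$ is large depending on $\kappa$. There are three cases.

- If $V=(n^k\lambda)^{-2/(2k-1)}$, then $n^{-1/2}N^{1/2-k}\le\Theta^{1/2-k}\lambda$. Apply part (i), with $P_k\le J_k$ and (10).
- If $V=n^{-2q/(2q+1)}$ and $q\ge1$, then $n^{-1/2}N^{1/2-q}\le\Theta^{1/2-q}V$. Apply part (ii).
- In the remaining case $q=0$ and $V=1$, so $\|\epsilon\|_n\le2\sigma$ suffices.

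If $g_0+w$ is feasible in (2), its objective value is at least that of $\hat f_\lambda$. Expanding the squares gives
$$\tfrac12\|\hat f_\lambda-f^*\|_n^2+\lambda J_k(\hat f_\lambda)+\left\{\langle\epsilon,w\rangle_n-\|w\|_n^2-\lambda J_k(w)\right\}\le C(B+1/n)+\langle\epsilon,\hat f_\lambda-g_0\rangle_n.\tag{12}$$
Take $w=0$ and $\kappa=1/2$. Then (10)–(12) and Young's inequality show that
$$\|\hat f_\lambda-f^*\|_n^2+\lambda J_k(\hat f_\lambda)\le CR\qquad\text{for all }f^*\in\mathcal G,\ \lambda\in(0,1].\tag{13}$$

A nonzero $w$ turns (12) into a lower bound. The idea of bounding least squares error from below by exhibiting a better objective value is used, for example, by Chatterjee (2014). To keep $g_0+w$ feasible, we need a region where the constraint has slack. Fix $f_0(x)=c(x-1/2)_+^k$, with $c$ small enough that $2f_0\in\mathcal G$.

**Lemma C.1 (Small Tuning Parameters).** *There is a constant $\gamma\in(0,1)$ such that, if $f^*=f_0+h$ with $2h\in\mathcal G$ and $B\le\gamma V$, then $\|\hat f_\lambda-f^*\|_n^2\ge cV$.*

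*Proof.* Let $g_0$ be $f_0$ plus the approximation to $h$ from Lemma 1 at $\delta_\lambda$. It satisfies (10) because $\lambda\le B$, and $g_0^{(q)}\ge c$ on $[3/4,1]$. We also have $n^{-r}\le V\le1$ and $R\le2V$.

For a small constant $\beta\le1/16$, take $N=\beta nV$ in Lemma A.2(iii), and put $w=\beta V^{1/2}w_N$. The two entries in the definition of $V$ give
$$|w^{(q)}|\le C\beta n^qV^{q+1/2}\le C\beta,\qquad\lambda J_k(w)\le C\beta^{k+1}\lambda n^kV^{k+1/2}\le C\beta^{k+1}V.$$
For small $\beta$, the function $g_0+w$ is therefore feasible, and the braces in (12) are at least
$$(c\beta^{3/2}-\beta^2-C\beta^{k+1})V\ge c_1V$$
for some $c_1\in(0,1)$. Using (11) with $\kappa=c_1/4$, we obtain
$$\tfrac12c_1V\le C(B+1/n)+CV^{1/2}\left\{\|\hat f_\lambda-f^*\|_n+(B+1/n)^{1/2}\right\}.$$
For large $n$ we have $B+1/n\le2\gamma V$. Choosing $\gamma$ small finishes the proof. ∎

### C.2 Functions with a Narrow Peak

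For $[z-\delta,z+\delta]\subset(0,1)$, define
$$h_{z,\delta}=c\,\delta^{m-1/p}\,\mathcal I^q\left\{\chi\Big(\frac{\cdot-z}{\delta}\Big)\right\}.$$
By scaling, $J_\ell(h_{z,\delta})$ does not depend on $\delta$, and $\|h_{z,\delta}\|_\infty$ is uniformly bounded. Fix $c$ so that $2h_{z,\delta}\in\mathcal G$ for all such $z$ and $\delta$.

In the setting of Lemma 2, suppose that $f^{(q)}=\alpha h_{z,\delta}^{(q)}$ on $[z-2L,z+2L]$, with $\alpha>0$. At least $n\delta/2$ of the intervals $[x_i,x_{i+q}]$ lie within $\delta/2$ of $z$, so $\mu\ge c\alpha\delta^{m+1-1/p}$. Lemma 2 becomes
$$\alpha\le C\left\{\delta^{-(m+3-1/p)}L^{5/2-q}\|g-f\|_n+\delta^dJ_k(g)\right\}.\tag{14}$$

Now let $f_\delta=f_0+h_{1/4,\delta}\in\mathcal G$, with $A/n\le\delta\le1/(8A)$. Take $L=A\delta$ if $q\le2$, and $L=1/8$ if $q\ge3$. In both cases (14) gives
$$1\le C\left\{\delta^{-a/2}\|g-f_\delta\|_n+\delta^dJ_k(g)\right\}\qquad\text{for all }g\in\mathcal F_k\cap\mathcal M_q.\tag{15}$$

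### C.3 Proofs of the Main Results

**Proof of Theorem 1.** Part (a) is contained in (13).

For (b), if $B\le\gamma V$, take $f^*=f_0$ and apply Lemma C.1. Otherwise $R\le CB$, so (13) gives $J_k(\hat f_\lambda)\le C\delta_\lambda^{-d}$ uniformly over $f^*\in\mathcal G$. Moreover, $\delta_\lambda^a\ge cn^{-r}$ and $r<1\le a$, so $n\delta_\lambda\to\infty$ uniformly over these $\lambda$. Take $f^*=f_\delta$ with $\delta=c_2\delta_\lambda$. For a small enough constant $c_2$, the penalty term on the right of (15), at $g=\hat f_\lambda$, is at most $1/2$. Thus $\|\hat f_\lambda-f^*\|_n^2\ge c\delta_\lambda^a\ge cR$.

For (c), define $\lambda_0<\lambda_*$ by $B(\lambda_0)=\gamma n^{-r}$, and put $\delta_0=\delta_{\lambda_0}$. The ratio $\lambda_0/\lambda_*$ is constant, so $R(\lambda_0)\le CB(\lambda_0)$. Adding the optimality inequalities at two tuning parameters shows that $J_k(\hat f_\lambda)$ is nonincreasing in $\lambda$. Hence (13) implies
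$$J_k(\hat f_\lambda)\le C\delta_0^{-d}\qquad\text{for all }\lambda\ge\lambda_0,\ f^*\in\mathcal G.\tag{16}$$

Take $f^*=f_\delta$, with $\delta$ a small constant multiple of $\delta_0$. For $\lambda\ge\lambda_0$, (15) and (16) give an MSE of at least $c\delta_0^a\ge cn^{-r}$. For $\lambda\le\lambda_0$, we have $V\ge n^{-r}$ and $B\le\gamma V$, so Lemma C.1 gives the same bound. ∎

**Proof of Theorem 2.** We place a peak at every scale. Let $L_j=1/(16j^2)$. Since $\sum_j4L_j<1/2$, there are disjoint intervals $[z_j-2L_j,z_j+2L_j]\subset[0,1/2]$. Choose $j_0\ge2$ such that $2^{-j}\le L_j/A$ for all $j\ge j_0$, and set
$$f^*=f_0+h,\qquad h=\sum_{j\ge j_0}j^{-2}h_{z_j,2^{-j}} .$$
The series converges in the norm $\|\cdot\|_\infty+J_\ell$, and $2h\in\mathcal G$. For $\lambda\le\lambda_0$, Lemma C.1 gives an MSE of at least $cn^{-r}$.

For $\lambda\ge\lambda_0$, choose $j$ so that $\delta=2^{-j}$ is within a factor of two of $\delta_0(\log n)^{-3}$. Then $j\asymp\log n$ and $n\delta\to\infty$. Apply (14) with $z=z_j$, $L=L_j$ and $\alpha=j^{-2}$, and use (16):
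$$j^{-2}\le C\left\{\delta^{-a/2}j^{2q-5}\|\hat f_\lambda-f^*\|_n+(\log n)^{-3d}\right\}.$$
Since $d\ge1$, the last term is $o(j^{-2})$. Therefore $\|\hat f_\lambda-f^*\|_n^2\ge cn^{-r}(\log n)^{-(3a+4q-6)}$. ∎

**Proof of Proposition 1.** Use the formulas for $a$, $V$ and $r$ with $q=0$. For $f\in\mathcal G$, the function $(f+1)/2$ belongs to the class (3) with $q=0$. Applying Lemma 1 to it and undoing the affine change gives an unconstrained approximation to $f$ with the required error and penalty. Section C.1 then applies to $\tilde f_\lambda$ as in the case $q=0$, with feasibility now automatic.

Only (15) needs a new proof, for arbitrary $g\in\mathcal F_k$. Keep the functions $f_\delta\in\mathcal G$ defined above, let $4/n\le\delta\le1/(24k)$, and let $\tau\in[2\delta,3\delta]$ be a multiple of $1/n$. At each design point $x\in[1/4,1/4+\delta/2]$, we have $f_\delta(x)\ge c\delta^{\ell-1/p}$, while $f_\delta$ vanishes at $x-\tau,\dots,x-k\tau$.

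The $k$th backward difference at $x$ with step $\tau$ is thus at least $c\delta^{\ell-1/p}$ for $f_\delta$. For $g$, it is at most $C\delta^{k-1/p}J_k(g)$ in absolute value. There are at least $n\delta/4$ such points $x$. Averaging over them and applying the Cauchy–Schwarz inequality gives
$$\delta^{\ell-1/p}\le C\left\{\delta^{-1/2}\|g-f_\delta\|_n+\delta^{k-1/p}J_k(g)\right\}.$$
This is (15) with $a=2\ell+1-2/p$, and the proof of Theorem 1 applies. ∎

**The example in Section 3.** Here $a=4$ and $d=1$. At $\lambda\asymp n^{-48/47}$ we have $B\asymp n^{-192/235}$ and $V\le Cn^{-200/235}$. So (13) bounds the MSE by $CB$ and gives $P_4(\hat f_\lambda)\le C/\delta_\lambda$.

Apply Lemma 2 to $f^*(x)=(x-1/2)_+^2/4$ with $z=1/2$ and $L=1/4$. The sum defining $\mu$ telescopes to $1/2$, so
$$\delta^2\le C\{\|\hat f_\lambda-f^*\|_n+\delta^3/\delta_\lambda\}.$$
Taking $\delta$ to be a small constant multiple of $\delta_\lambda$ gives $\|\hat f_\lambda-f^*\|_n^2\ge c\delta_\lambda^4=cB$. ∎
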